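\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\title[Square root decay under free convolution]{A short proof of a corrected Olver--Nadakuditi theorem on free convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Th}{Theorem}[section]
\newtheorem{propo}[Th]{Proposition}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\hC}{\widehat{\mathbb C}}
\newcommand{\ud}{\mathrm d}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{abstract}
The numerical method of Olver and Nadakuditi rests on a theorem about the free additive convolution of a square root decaying measure and a Jacobi measure, both with injective Cauchy transforms. The theorem says that the output decays like a square root and has an injective Cauchy transform, whose image is determined by a sign test. We give a short proof based on one identity and the Cauchy--Schwarz inequality. Injectivity, and the sign test at non-real points, hold for all compactly supported atomless inputs with injective Cauchy transforms. Square root decay is false in the generality originally stated. We prove it under an explicit condition, which holds for positive Jacobi weights with exponents at most one, and which is necessary and sufficient for the closed output image to lie in both open input images. The same argument reproves the square root theorem of Bao, Erd\H{o}s and Schnelli.
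\end{abstract}

\maketitle

\section{Introduction}

We give a short proof of the regularity theorem behind the algorithm of Olver and Nadakuditi for free additive convolution \cite[Theorem 2.2]{ON}. The printed statement needs a correction, described below, and we determine exactly when its conclusion holds.

Throughout, a measure is a compactly supported probability measure on $\R$, and $I_\mu$ is the smallest interval containing $\supp\mu$. We write $\hC$ for the Riemann sphere and $\C^\pm$ for the open upper and lower half planes. The {\it Cauchy transform}
$$G_\mu(z)=\int\frac{\ud\mu(x)}{z-x}$$
is analytic on $\hC\setminus I_\mu$, where its only zero is $\infty$. It commutes with conjugation and maps $\C^+$ into $\C^-$. Its image
$$D_\mu=G_\mu(\hC\setminus I_\mu)$$
is an open set that meets $\R$ in an interval around $0$. The closure $\overline{D_\mu}$ is the set denoted $G_\mu(\C)$ in \cite{ON}.

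Let $\mu_C=\mu_A\boxplus\mu_B$, and abbreviate $G_{\mu_A}$ to $G_A$, and so on. We use one result from free probability, due to Voiculescu \cite{V86}: $\mu_C$ has compact support, and near $y=0$ the inverse of $G_C$ is
\begin{equation}\label{g}
g(y)=G_A^{-1}(y)+G_B^{-1}(y)-\frac1y,
\end{equation}
where each inverse is the branch that sends $0$ to $\infty$.

\subsection{The measures, the statement and its correction}

We keep the terminology of \cite{ON}, where {\it single-valued} means injective off the support.

\begin{Def}
A {\it Jacobi measure} has density $\psi(x)(x-a)^\alpha(b-x)^\beta$ on $[a,b]$, with $\alpha,\beta>-1$ and with $\psi$ a $C^1$ function whose derivative has bounded variation. It is {\it precisely square root decaying} when $\alpha=\beta=\frac12$ and $\psi(a)\psi(b)\ne0$. A precisely square root decaying measure is {\it invertible} when its Cauchy transform is single-valued.
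\end{Def}

Let $\mu_A$ be precisely square root decaying and invertible, and let $\mu_B$ be a Jacobi measure with $G_B$ single-valued. Theorem 2.2 of \cite{ON} makes three assertions:
\begin{enumerate}
\item $\mu_C$ is precisely square root decaying and invertible;
\item $\overline{D_C}$ lies strictly inside $\overline{D_A}\cap\overline{D_B}$;
\item a point $y\in\overline{D_A}\cap\overline{D_B}$ belongs to $\overline{D_C}$ exactly when $\sgn\Im g(y)\ne\sgn\Im y$.
\end{enumerate}
Following the argument and Figure 1 of \cite{ON}, we read (2) as $\overline{D_C}\subset D_A\cap D_B$. We read (3) for non-real $y$, since both signs vanish on the real axis.

Assertions (1) and (2) can fail when $\mu_B$ has an exponent greater than one; Section~\ref{example} gives an explicit example. The argument in \cite{ON} uses an endpoint expansion of $G_B$ (Proposition A.6 there) that omits a linear term, and this term dominates when $\beta>1$.

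We identify the obstruction, which we call a {\it contact}, and prove that (1)--(3) hold together if and only if there is no contact. Assertion (3), the injectivity of $G_C$, and (2) in the weaker sense of a proper subset hold with no additional hypothesis.

\subsection{The idea of the proof and earlier work}

A difference quotient of $1/G_\mu$ equals one plus a covariance. The Cauchy--Schwarz inequality therefore shows that $g$ is injective on the part of the lower half plane picked out by the sign test, including the curve on which $g$ is real. A compactness argument then identifies the inverse of $g$ with $G_C$. We never have to trace or count level curves, or to expand $G_A$ or $G_B$ near the supports.

The closest later result is that of Bao, Erd\H{o}s and Schnelli \cite[Theorem 2.2]{BES}, who prove square root decay without injectivity when both densities are comparable to Jacobi weights with exponents in $(-1,1)$. They use the subordination functions \cite{V93,B98}, their continuity on $\R$ \cite{Bel}, and estimates near the supports that are split into cases by exponent and region. Chen and Olver \cite[Section 6.4]{CO} combine that theorem with the observation that subordination preserves injectivity. We use none of these results, and we recover the theorem of \cite{BES} along the way.

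The ingredients have precedents. Injectivity up to the boundary by Cauchy--Schwarz is Biane's argument for a semicircular input \cite{B97}. The centred resolvent $u_z$ below goes back to Haagerup \cite{H} and Lehner \cite{L}. Our function $q$ and the inequality $q_Aq_B\le1$ appear in \cite[(3.17), (3.25)]{BES}. Belinschi, Bercovici and Ho \cite[Theorems 4.5 and 4.6]{BBH} describe the complement of $\supp\mu_C$ by real pairs with $q_Aq_B<1$, and use the monotonicity of $q$ to prove that connected supports are preserved. The loss of square root decay for exponents above one was found by Lee and Schnelli \cite[Lemma 2.7]{LS}; see also \cite[Remark 2.4]{BES}. Our contribution is to run Biane's argument for two measures at once, starting from \eqref{g} alone, and to extract the exact range of validity of (1)--(3).

Section~\ref{main} contains the theorem and its proof. Section~\ref{jacobi} specializes it to Jacobi measures, and Section~\ref{ext} treats a class of inputs without injectivity. Three short facts about a single measure are proved in Appendix~\ref{app}.

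\section{Regularity of free additive convolution}\label{main}

For an atomless measure $\mu$ and any $z\in\C$, put
$$q(z)=\frac1{|G(z)|^2}\int\frac{\ud\mu(x)}{|z-x|^2}-1 .$$
If this integral converges, then so does the one defining $G(z)$, even for $z\in I_\mu$. We set $q(z)=\infty$ if it diverges or if $G(z)=0$. When $q(z)<\infty$, the function
$$u_z(x)=\frac1{G(z)(z-x)}-1$$
has mean zero, and its squared norm in $L^2(\mu)$ is $q(z)>0$. Also $q(z)\to0$ as $z\to\infty$.

Suppose that $q(z)$ and $q(z')$ are finite, and let $p(z,z')=\int u_zu_{z'}\,\ud\mu$. Since $1+p=\int(1+u_z)(1+u_{z'})\,\ud\mu$, partial fractions give
\begin{equation}\label{key}
\frac1{G(z)}-\frac1{G(z')}=\bigl(1+p(z,z')\bigr)(z-z').
\end{equation}
By Cauchy--Schwarz,
\begin{equation}\label{cs}
|p(z,z')|^2\le q(z)q(z'),\qquad\text{with strict inequality unless }z'=\bar z .
\end{equation}
Indeed, equality makes the rational functions $u_{z'}$ and $u_{\bar z}$ proportional at infinitely many points, so they have the same pole.

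Taking $z'=\bar z$ in \eqref{key} gives
\begin{equation}\label{im1}
\Im\frac1{G(z)}=\bigl(1+q(z)\bigr)\Im z .
\end{equation}
Hence, if $q_A(s)$ and $q_B(t)$ are finite and $G_A(s)=G_B(t)=y$, then
\begin{equation}\label{im2}
\Im\Bigl(s+t-\frac1y\Bigr)=\frac{1-q_A(s)q_B(t)}{(1+q_A(s))(1+q_B(t))}\,\Im\frac1y .
\end{equation}

\begin{Def}
A {\it contact} is a pair of real numbers $(s,t)$, with $s\in I_A$ or $t\in I_B$, such that $q_A(s)q_B(t)\le1$ and $G_A(s)=G_B(t)$. Its {\it value} is $G_A(s)$.
\end{Def}

When $G_A$ and $G_B$ are single-valued, \eqref{g} defines $g$ on all of $D=D_A\cap D_B$. It is analytic except at $0$, where $g(y)=1/y+O(1)$. At a point $y\in\partial D_A$, every limiting value of $G_A^{-1}$ lies in $I_A$, so we set $\Im G_A^{-1}(y)=0$, and likewise for $B$. This defines $\Im g$ at all nonzero points of $\overline{D_A}\cap\overline{D_B}$.

\begin{Th}\label{thm}
Let $\mu_A$ and $\mu_B$ be compactly supported and atomless, with single-valued Cauchy transforms, and let $\mu_C=\mu_A\boxplus\mu_B$.
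\begin{enumerate}
\item[(a)] $G_C$ is single-valued, $g(G_C(z))=z$ for $z\notin\R$, and $\overline{D_C}$ is a proper subset of $\overline{D_A}\cap\overline{D_B}$.
\item[(b)] A non-real $y\in\overline{D_A}\cap\overline{D_B}$ lies in $\overline{D_C}$ if and only if $\sgn\Im g(y)\ne\sgn\Im y$.
\item[(c)] $\overline{D_C}\subset D_A\cap D_B$ if and only if there is no contact.
\item[(d)] If there is no contact, then $\mu_C$ is precisely square root decaying and invertible. Moreover, $g'$ then has exactly two zeros $\xi_a<0<\xi_b$ in $D\cap\R$, and
$$\ud\mu_C(x)=\psi_C(x)\sqrt{(x-a)(b-x)}\,\ud x\quad\text{on }[a,b]=[g(\xi_a),g(\xi_b)],$$
with $\psi_C$ positive and analytic on $[a,b]$.
\end{enumerate}
\end{Th}

\begin{proof}
Let $X\subset\hC^3$ consist of $(\infty,\infty,0)$ and all $(s,t,y)\in\C^3$ such that
$$q_A(s)q_B(t)\le1,\qquad G_A(s)=G_B(t)=y,\qquad\Im y\le0 .$$
Define $Z(s,t,y)=s+t-1/y$ and $Z(\infty,\infty,0)=\infty$. By \eqref{im1} and \eqref{im2}, each of $s$, $t$ and $Z$ lies in $H=\C^+\cup\R\cup\{\infty\}$.

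There are two kinds of triples in $X$. Those with $s\notin I_A$ and $t\notin I_B$ are the triples $(G_A^{-1}(y),G_B^{-1}(y),y)$ with $y$ in
$$E=\{y\in D:\Im y\le0,\ \rho(y)\le1\},\qquad \rho(y)=q_A(G_A^{-1}(y))\,q_B(G_B^{-1}(y)).$$
For them $Z=g(y)$. The function $\rho$ is continuous on $D$, with $\rho(0)=0$. The remaining triples are real by \eqref{im1}, so they are exactly the contacts together with their values. The value $y$ of a contact never lies in $D$. For if, say, $t\in I_B$, then $G_B(t+i\epsilon)\to y$ by dominated convergence, and $y\in D_B$ would give $t=G_B^{-1}(y)\notin I_B$.

We show in turn that $Z$ is injective, that $X$ is compact, and that inverting $Z$ yields $G_C$. The last step reads off the density.

\medskip
(Step 1) {\it $Z$ is injective.} Suppose that the finite triples $(s,t,y)$ and $(s',t',y')$ have the same image. With $p_A=p_A(s,s')$ and $p_B=p_B(t,t')$, identity \eqref{key} gives
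$$(s-s')+(t-t')=\frac1y-\frac1{y'}=(1+p_A)(s-s')=(1+p_B)(t-t').$$
Thus $t-t'=p_A(s-s')$ and $s-s'=p_B(t-t')$. If $s\ne s'$, this forces $p_Ap_B=1$. But distinct points of $H$ are not conjugate, so \eqref{cs} gives
$$|p_Ap_B|^2<q_A(s)q_B(t)\,q_A(s')q_B(t')\le1 .$$
Hence $s=s'$, and the triples coincide.

\medskip
(Step 2) {\it $X$ is compact and $Z$ is continuous.} Let finite triples $(s_n,t_n,y_n)\in X$ converge to $(s,t,y)\in\hC^3$. If $y=0$, then eventually $y_n\in D$, so the triples are of the first kind. Therefore $s=t=\infty$ and $Z(s_n,t_n,y_n)=g(y_n)\to\infty$. This also proves continuity at the only point where it is in question.

If $y\ne0$, then $s$ and $t$ are finite. By Proposition~\ref{lower}, $q_A(s_n)$ and $q_B(t_n)$ are bounded away from zero. Their product is at most one, so both are bounded. Proposition~\ref{limit} now gives $G_A(s)=G_B(t)=y$ and $q_A(s)q_B(t)\le1$. So $(s,t,y)\in X$.

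\medskip
(Step 3) {\it Identification of $G_C$.} By \eqref{im2}, $Z(X)\cap\C^+=g(U)$, where
$$U=\{y\in D\cap\C^-:\rho(y)<1\}.$$
The set $U$ is open and contains all small $y\in\C^-$, and $g$ is analytic and injective on it. Thus $g(U)$ is nonempty and open. It is closed in $\C^+$ by Step 2, so it equals $\C^+$. By compactness, $Z$ is a homeomorphism of $X$ onto $H$.

The third coordinate of $Z^{-1}(z)$ is therefore continuous on $H$ and analytic on $\C^+$. For large $z\in\C^+$ we have $G_C(z)\in U$, and $g(G_C(z))=z$ by Voiculescu's theorem. So this coordinate equals $G_C$ on $\C^+$. It extends $G_C$ continuously to $H$, and we keep the name $G_C$ for the extension. In particular $\overline{D_C}$ is compact, and
\begin{equation}\label{image}
\overline{D_C}\cap\{\Im y\le0\}=G_C(H)=E\cup\{\text{values of contacts}\}.
\end{equation}

Part (c) follows at once from \eqref{image} and symmetry. For (b) we may take $y\in\C^-$. If $y\in D$, then \eqref{im2} shows that $\Im g(y)\ge0$ exactly when $y\in E$. Otherwise, say $y\in\partial D_A$. Then $y\notin\overline{D_C}$ by \eqref{image}, and $\Im g(y)=\Im G_B^{-1}(y)-\Im(1/y)<0$, by \eqref{im1} if $y\in D_B$ and trivially if $y\in\partial D_B$.

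For (a), we have shown that $g(G_C(z))=z$ on $\C^+$, hence on $\C\setminus\R$. So $G_C$ takes no non-real value twice. Being an open map, it is then injective on $\hC\setminus\supp\mu_C$. Since $G_C(\C\setminus\R)\subset D$, we have $\overline{D_C}\subset\overline{D_A}\cap\overline{D_B}$. Finally, $\overline{D_C}\cap\C^-$ is nonempty, bounded and closed in $\C^-$, so it is not open. By \eqref{image} it is therefore a proper subset of $D\cap\C^-$.

\medskip
(Step 4) {\it The density.} Letting $z'\to z$ in \eqref{key} gives $(1/G)'(z)=1+p(z,z)$ for $z\notin I_\mu$. Hence, for $y\in D\setminus\{0\}$,
\begin{equation}\label{der}
g'(y)=\frac{p_Ap_B-1}{y^2(1+p_A)(1+p_B)},
\end{equation}
where now $p_A=p_A(s,s)$ and $p_B=p_B(t,t)$, with $s=G_A^{-1}(y)$ and $t=G_B^{-1}(y)$. At non-real points of $E$ we have $|p_Ap_B|<\rho\le1$ by \eqref{cs}, so $g'\ne0$ there. At real points $p_A=q_A(s)$ and $p_B=q_B(t)$, so $g'$ is $\rho-1$ times a positive smooth function. At these points $y\rho'(y)>0$, by Proposition~\ref{mono}.

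Now assume that there is no contact. Then $E$ is compact by \eqref{image}, and $G_C:H\to E$ is the inverse of $g$. Since $D\cap\R$ is an open interval, the monotonicity of $\rho$ gives
$$E\cap\R=[\xi_a,\xi_b],\qquad\xi_a<0<\xi_b,\qquad\rho(\xi_a)=\rho(\xi_b)=1 .$$
These two points are the only real zeros of $g'$, and $g''(\xi_a)<0<g''(\xi_b)$. Between them $g'<0$ away from the pole. So $g$ maps $[\xi_a,0)$ onto $(-\infty,a]$ and $(0,\xi_b]$ onto $[b,\infty)$, where $a=g(\xi_a)$ and $b=g(\xi_b)$. Step 1 gives $a<b$.

For real $x$, it follows that $G_C(x)$ is non-real exactly when $a<x<b$. By Stieltjes inversion, $\mu_C$ has the density $-\frac1\pi\Im G_C(x)$, which is positive on $(a,b)$ and zero elsewhere. It is analytic on $(a,b)$ by the inverse function theorem, because $g'(G_C(x))\ne0$.

Near $\xi_b$ we can write $g=b+\phi^2$, where $\phi$ is analytic and real on $\R$, with $\phi(\xi_b)=0$ and $\phi'(\xi_b)>0$. Its local inverse $\phi^{-1}(v)=\sum_{k\ge0}c_kv^k$ has real coefficients and $c_1>0$. For $x<b$ close to $b$, continuity gives $G_C(x)=\phi^{-1}(\pm i\sqrt{b-x})$. Therefore
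$$-\Im G_C(x)=|\Im G_C(x)|=\sqrt{b-x}\,\bigl(c_1-c_3(b-x)+c_5(b-x)^2-\cdots\bigr).$$
The same argument applies at $a$, with $g=a-\phi^2$. This proves (d).
\end{proof}

\section{Jacobi measures}\label{jacobi}

Theorem~\ref{thm} covers every pair of measures allowed in \cite[Theorem 2.2]{ON}, including those whose weights $\psi$ have zeros. For positive weights, at most two points need to be checked for a contact.

\begin{cor}\label{cor}
Let $\mu_A$ be precisely square root decaying and invertible on $[a_A,b_A]$. Let $\mu_B$ be a Jacobi measure on $[a_B,b_B]$ with exponents $\alpha,\beta$ and with $G_B$ single-valued. Suppose that $\psi_A$ and $\psi_B$ are positive on these closed intervals.
\begin{enumerate}
\item[(a)] If $\alpha,\beta\le1$, there is no contact, so assertions {\rm(1)--(3)} hold.
\item[(b)] In general, every contact has $t=a_B$ or $t=b_B$. One with $t=b_B$ exists if and only if
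$$\beta>1,\qquad\eta:=G_B(b_B)<G_A(b_A),\qquad q_A(G_A^{-1}(\eta))\,q_B(b_B)\le1 .$$
\item[(c)] If these three conditions hold and the last inequality is strict, then $\mu_C$ is not precisely square root decaying.
\end{enumerate}
The statements for $a_B$ follow by reflection.
\end{cor}

\begin{proof}
For a Jacobi measure with positive weight, $\int(z-x)^{-2}\ud\mu(x)$ diverges at every interior point $z$ of the support. At an endpoint it converges exactly when the exponent there exceeds one. So a contact has $s\notin I_A$, and $t$ is an endpoint with exponent greater than one. Since $D_A\cap(0,\infty)=(0,G_A(b_A))$, this proves (a) and (b).

In case (c), $D\cap(0,\infty)=(0,\eta)$, and $\eta$ is the only positive value of a contact. For $z>\max I_C$, the function $G_C(z)$ is positive and strictly decreasing. So \eqref{image} gives $G_C(z)\in(0,\eta)$, and $g(G_C(z))=z$ by Step 3. As $y\uparrow\eta$, the two factors of $\rho(y)$ increase to $q_A(G_A^{-1}(\eta))$ and $q_B(b_B)$. By \eqref{der}, $|g'|$ is bounded away from zero on $(0,\eta)$. Hence
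$$\int\frac{\ud\mu_C(x)}{(z-x)^2}=|G_C'(z)|$$
stays bounded as $z\downarrow\max I_C$. For a precisely square root decaying measure it tends to infinity.
\end{proof}

\subsection{A counterexample to the uncorrected statement}\label{example}

Let $\mu_A$ be the centred semicircle law of variance $\sigma^2$, so that $G_A^{-1}(y)=1/y+\sigma^2y$ on $D_A=\{|y|<1/\sigma\}$. Let
$$\ud\mu_B(x)=\frac8{3\pi}(1-x^2)^{3/2}\,\ud x\quad\text{on }[-1,1].$$
Stieltjes inversion and the identity $4\sin^3\theta=3\sin\theta-\sin3\theta$ give
$$G_B(z)=2w-\tfrac23w^3,\qquad z=\tfrac12(w+w^{-1}),\quad|w|<1 .$$
The difference quotient $2-\frac23(w^2+ww'+w'^2)$ does not vanish for $|w|,|w'|<1$, so $G_B$ is single-valued. All the hypotheses of \cite[Theorem 2.2]{ON} are therefore met.

We have $G_B'(z)=-4w^2$, so $\eta=\frac43$ and $q_B(1)=\frac54$. When $\sigma\eta<1$,
$$q_A(G_A^{-1}(\eta))=\frac{\sigma^2\eta^2}{1-\sigma^2\eta^2},$$
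and this is at most $\frac45$ exactly when $\sigma\le\frac12$. By Corollary~\ref{cor} and Theorem~\ref{thm}, assertions (1)--(3) hold for $\sigma>\frac12$, while (1) and (2) both fail for $\sigma<\frac12$.

\begin{remark}
Every contact makes (2) fail. We have shown that (1) fails as well only in the situation of Corollary~\ref{cor}(c), and we do not determine the density near other contacts.
\end{remark}

\section{Extensions}\label{ext}

Step 1 did not use the injectivity of $G_A$ or $G_B$. The following hypothesis lets us drop it from the other steps too.

\begin{Th}\label{bes}
Let $\mu_A$ and $\mu_B$ be compactly supported and atomless, and suppose that
$$\int\frac{\ud\mu_j(x)}{(z-x)^2}=\infty\qquad\text{for all }z\in I_j,\quad j=A,B .$$
Then $\mu_A\boxplus\mu_B$ has density $\psi_C(x)\sqrt{(x-a)(b-x)}$ on an interval $[a,b]$, with $\psi_C$ positive and analytic on $[a,b]$.
\end{Th}

The hypothesis holds if each density is bounded below on $I_j$ by a positive multiple of a Jacobi weight with exponents at most one. So the theorem contains \cite[Theorem 2.2]{BES}.

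\begin{proof}
Keep $X$ and $Z$. Every triple now has $s\notin I_A$ and $t\notin I_B$. The proof of Theorem~\ref{thm} changes in three places.

The first is the case $y_n\to0$ of Step 2. Since $|y_n|\dist(s_n,I_A)\le1$, Proposition~\ref{lower} gives $q_A(s_n)\ge c|y_n|^2$ for some $c>0$. Therefore
$$\int\frac{\ud\mu_B(x)}{|t_n-x|^2}=|y_n|^2\bigl(1+q_B(t_n)\bigr)\le|y_n|^2+\frac1c .$$
By Fatou's lemma $t\notin I_B$. Thus $G_B(t)=0$ and $t=\infty$, and likewise $s=\infty$. So eventually $Z(s_n,t_n,y_n)=g(y_n)$, with the local inverses of \eqref{g}, and this tends to $\infty$.

The second is the local inversion of $Z$. At a triple of $X$ with $y$ non-real, the map
$$\Phi(s,t)=\Bigl(s+t-\frac1{G_A(s)},\ s+t-\frac1{G_B(t)}\Bigr)$$
has Jacobian determinant $p_A(s,s)p_B(t,t)-1$, which is nonzero by \eqref{cs}. So $\Phi=(z,z)$ has a solution depending analytically on $z$ near $Z(s,t,y)$. By \eqref{im2}, this solution gives a triple of $X$ whenever $\Im z\ge0$. Hence $Z(X)\cap\C^+$ is open, and the third coordinate of $Z^{-1}$ is analytic wherever it is non-real, including at real $z$. For large $z\in\C^+$, the local inverses at $y=G_C(z)$ give a triple of $X$ with image $z$. As before, $Z$ is a homeomorphism onto $H$, and the third coordinate of its inverse is $G_C$.

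The third is the definition of $g$ and $\rho$ on the interval $D\cap\R$. For this we invert $G_j$ on $(\R\cup\{\infty\})\setminus I_j$, where it is always injective and locally conformal. The real triples form a compact subset of $X$, and they correspond to the points of $D\cap\R$ with $\rho\le1$. Near a real triple, all triples of $X$ are given by the analytic continuations of these inverses, so $Z=g(y)$ there. The analysis of the real points and of the two edges in Step 4 now applies unchanged.
\end{proof}

We have not considered measures of unbounded support, which are the subject of the separate Theorem 2.3 of \cite{ON}.

\appendix

\section{Properties of the function $q$}\label{app}

Here $\mu$ is compactly supported and atomless, and norms are taken in $L^2(\mu)$.

\begin{propo}\label{lower}
For all $z\in\C$, we have $q(z)\ge\Var(\mu)/\max_{x\in I_\mu}|z-x|^2$.
\end{propo}

\begin{proof}
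We may assume $q(z)<\infty$. Then $(z-x)u_z(x)=x-c$ with $c=z-1/G(z)$, and $\int|x-c|^2\ud\mu\ge\Var(\mu)$ for every $c\in\C$.
\end{proof}

\begin{propo}\label{limit}
If $z_n\to z\in\C$ and $q(z_n)$ is bounded, then $q(z)\le\liminf q(z_n)$ and $G(z_n)\to G(z)$.
\end{propo}

\begin{proof}
Put $w_n=1/G(z_n)$. The functions $f_n(x)=w_n/(z_n-x)$ have mean one, and $\|f_n\|^2=1+q(z_n)$ is bounded. Hence $|w_n|\le\|f_n\|\max_{x\in I_\mu}|z_n-x|$ is bounded. Along any subsequence with $w_n\to w$, we have $f_n\to f=w/(z-x)$ almost everywhere, since $\mu(\{z\})=0$. Fatou's lemma gives $f\in L^2(\mu)$. A sequence bounded in $L^2(\mu)$ is uniformly integrable, so $\int f\,\ud\mu=1$. Thus $w\ne0$ and $G(z)=1/w$. The whole sequence $w_n$ therefore converges to $1/G(z)$, and Fatou's lemma gives $1+q(z)=\|f\|^2\le1+\liminf q(z_n)$.
\end{proof}

\begin{propo}\label{mono}
On either component of $\R\setminus I_\mu$, regard $q$ as a function of $y=G(z)$. Then $y\,\ud q/\ud y>0$.
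\end{propo}

\begin{proof}
Let $m_k=\int(z-x)^{-k}\ud\mu(x)$. Then $y=m_1$, $q=m_2/m_1^2-1$ and $\ud m_k/\ud z=-km_{k+1}$, so
$$y\frac{\ud q}{\ud y}=\frac{2(m_1m_3-m_2^2)}{m_1^2m_2}.$$
This is positive by Cauchy--Schwarz, because $z-x$ has one sign on $I_\mu$ and is not almost everywhere constant.
\end{proof}

\end{document}
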